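# Stabilizing window lengths in distributed moving horizon estimation with recursive arrival costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask which window lengths make the non-iterative distributed moving horizon estimator of Li and Yin exponentially stable. We consider linear plants with detectable local estimation problems, steady-state arrival cost weights, and invariant convex constraints imposed over the whole window. With one subsystem, every length is stabilizing. With two or more, the sets of stabilizing lengths that arise from rational data and polyhedral constraints are exactly the recursively enumerable sets. Each of them, for example the set of primes, already occurs for a fully measured nilpotent plant with two subsystems. Without constraints, every finite or cofinite set occurs on an open set of plants and weights, and sets that are not eventually periodic occur as well. On the positive side, one window that is sufficiently long relative to its error-halving time certifies all longer windows. Finally, we exhibit a stable, fully measured network of mixing tanks for which only the shortest window is stabilizing.

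**Keywords:** Distributed state estimation, moving horizon estimation, arrival cost, window length, undecidability

## 1 Introduction

Partition-based distributed moving horizon estimation (DMHE) assigns a small optimization problem to each subsystem of a large process. In [1], non-iterative schemes were developed in which the estimators exchange their results once per sample. In [2,3], several exchanges per sample were used to approach the centralized estimate. In [4], Li and Yin derived a recursive arrival cost for a non-iterative scheme from a distributed full-information problem. The convergence conditions of [4], like those for the neighbor-to-neighbor scheme of [1], are sufficient conditions for a given window length $N$. They involve matrices whose size grows with $N$.

In centralized estimation, the role of $N$ is well understood. With a Kalman filter arrival cost, the unconstrained estimate does not depend on $N$ [5]. Under suitable detectability assumptions, all sufficiently long windows are stabilizing, even for nonlinear systems [6]. In the same spirit, Remark 2 of [4] treats $N$ as a trade-off between accuracy and computation. In the distributed scheme, however, $N$ has a second role. Each state is revised $N$ times against outdated estimates from the other subsystems before it enters the arrival cost. This raises the following question: *for a fixed plant and fixed weights, what can the set of stabilizing window lengths be?*

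The closest results that we know concern control. In [7], it was shown that long horizons need not stabilize a receding horizon game, and interleaved stable and unstable horizons were observed numerically. In [8], stability of constrained linear predictive control was proved undecidable at horizon one, by embedding the saturated systems of [9]. Neither work determines the possible sets of horizons, and we know of no such determination for a receding horizon controller or estimator.

We address the question for linear plants under Assumption 1 below, with steady-state weights, in four steps:

1. We prove that the time needed to halve the error is either bounded for all long windows or at least proportional to $N$ (Theorem 1).
2. We show that two local estimators can execute any recursion built from linear combinations, shifts along the window, and positive parts (Proposition 1).
3. Without constraints, we realize all finite and cofinite sets robustly, and all positivity sets of rational linear recurrences (Theorem 2).
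4. With rational data and polyhedral constraints, we prove that the possible sets are exactly the recursively enumerable ones (Theorem 3).

Step 1 combines exponential decay of sensitivity, as studied in [12], with a cutting argument familiar from truncated Toeplitz matrices [13]. Step 4 uses the link between stability and mortality of machines from [9]. It also uses Hooper's idea of recursive calls [10], in a form inspired by [11]. Since we need one fixed machine with $N$ as a parameter, we prove that version in full.

## 2 Preliminaries

### 2.1 Notation

We write $\|z\|_P^2=z^{\mathrm T}Pz$. The entrywise positive part of $z$ is $z_+$, and $\mathbf 1$ is a vector of ones. The symbol $[\,\cdot\,]$ equals 1 if the enclosed statement is true and 0 otherwise. For a matrix $B$ partitioned by subsystems, $B_d$ is its block diagonal part, $B_r=B-B_d$, and $B_{[:,i]}$ is its $i$th block column. A set of positive integers is *recursively enumerable* if some algorithm halts exactly on its elements.

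### 2.2 System description

Consider a plant with $n$ subsystems,
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,\qquad x_k\in\mathbb X=\mathbb X^1\times\dots\times\mathbb X^n .$$
The matrix $C$ and the weights $Q\succ0$ and $R\succ0$ are block diagonal. Put
$$G=C^{\mathrm T}R^{-1}C,\qquad S=A^{\mathrm T}GA .$$
The following assumption is in force throughout.

**Assumption 1.** Each $\mathbb X^i$ is nonempty, closed and convex, $A\mathbb X\subseteq\mathbb X$, and each pair $(A_{ii},CA_{[:,i]})$ is detectable.

### 2.3 Distributed moving horizon estimation

Let $\tilde x_j=\hat x_{j|k-1}$ be the estimates from the preceding sampling instant. Let $\tilde x_j\langle\xi\rangle$ be $\tilde x_j$ with its $i$th block replaced by $\xi$. At instant $k$, estimator $i$ of [4] minimizes
$$
\begin{aligned}
&\|\hat x^i_{k-N}-\bar x^i_{k-N}\|^2_{P_i^{-1}}+\|y_{k-N}-C\tilde x_{k-N}\langle\hat x^i_{k-N}\rangle\|^2_{R^{-1}}\\
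&+\sum_{j=k-N}^{k-1}\Big(\big\|\hat x^i_{j+1}-A_{ii}\hat x^i_j-\sum_{l\ne i}A_{il}\tilde x^l_j\big\|^2_{Q_i^{-1}}+\|y_{j+1}-CA\tilde x_j\langle\hat x^i_j\rangle\|^2_{R^{-1}}\Big)
\end{aligned}\tag{1}
$$
over $\hat x^i_{k-N},\dots,\hat x^i_k\in\mathbb X^i$. Beforehand, it updates the arrival cost with $j=k-N-1$:
$$
\begin{aligned}
\check x^i_j&=\arg\min_\xi\ \|\xi-\breve x^i_j\|^2_{\breve P_i^{-1}}+\|y_{j+1}-CA\tilde x_j\langle\xi\rangle\|^2_{R^{-1}},\\
\breve x_{j+1}&=A_d\check x_j+A_r\tilde x_j,\qquad \bar x_{j+1}=A_d\breve x_j+A_r\tilde x_j .
\end{aligned}\tag{2}
$$
The time indices follow the derivation in Section 4.1 of [4]. The constraints apply to the whole window, as in [1] and in the nonlinear formulation of [4].

The Riccati recursion for the weights converges by detectability, and we use its limit. This is the unique positive definite solution of
$$\check P=(\breve P^{-1}+S_d)^{-1},\qquad \breve P=Q+A_d\check PA_d^{\mathrm T},\qquad P=Q+A_d\breve PA_d^{\mathrm T}.\tag{3}$$
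It is block diagonal and depends continuously on the data. The matrix $A_d\check P\breve P^{-1}$ is Schur stable.

### 2.4 Problem formulation

Index the errors by their *age* $m=0,\dots,N$:
$$u_k(m)=\hat x_{k-m|k}-x_{k-m},\qquad z_k=\breve x_{k-N}-x_{k-N}.$$
The error state $\zeta_k=(u_k(0),\dots,u_k(N),z_k)$ has cells $0,\dots,N+1$. Let $\|\zeta\|_\infty$ be the largest Euclidean norm of a cell. From now on, a tilde denotes the value at instant $k-1$.

Suppose that there is no noise. Summing (1) over $i$ and dropping constants shows that $u_k$ minimizes
$$
\begin{aligned}
J(u)={}&\sum_{m=0}^{N-1}\|u(m)-A_du(m+1)-A_r\tilde u(m)\|^2_{Q^{-1}}\\
&+\sum_{m=1}^{N}\Big(\|u(m)\|^2_{S_d}+2u(m)^{\mathrm T}S_r\tilde u(m-1)\Big)\\
&+\|u(N)-A_d\tilde z-A_r\tilde u(N)\|^2_{P^{-1}}+\|u(N)\|_G^2
\end{aligned}\tag{4}
$$
subject to $u(m)\in\mathbb X-x_{k-m}$. Likewise, (2) gives
$$z_k=A_d\check P\big(\breve P^{-1}\tilde z-S_r\tilde u(N)\big)+A_r\tilde u(N).\tag{5}$$

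The *halving time* $\tau_N$ is the least $t\ge1$ such that
$$\|\zeta_t\|_\infty\le\tfrac12\|\zeta_0\|_\infty\tag{6}$$
for every $\zeta_0$ and every noise-free trajectory starting at some $x_{-N}\in\mathbb X$. If there is no such $t$, put $\tau_N=\infty$. By (9) below, $\tau_N<\infty$ is equivalent to global exponential stability of the error, uniformly over trajectories. Our object of study is
$$\mathcal N=\{N\ge1:\tau_N<\infty\}.$$

If $n=1$, then $A_r=S_r=0$. In that case $z_k$ decays exponentially and $u_k$ is bounded by a multiple of $z_{k-1}$, so $\mathcal N$ contains every $N$.

## 3 Stability analysis for long windows

We first show that the estimator acts almost locally along the window. Let $\Pi_k$ project each cell $m\le N$ onto $\mathbb X-x_{k-m}$ and leave the last cell unchanged. It is nonexpansive in each cell, and $\Pi_k(0)=0$.

**Lemma 1.** *The state $\zeta=\zeta_k$ is the unique solution of*
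$$\zeta=\Pi_k(M\zeta+M'\tilde\zeta),\tag{7}$$
*where $M$ and $M'$ are block tridiagonal. Their rows $1,\dots,N-1$ are translates of one row, and their nonzero blocks do not depend on $N$.*

*There are $\varrho,\gamma\in(0,1)$ and $\kappa\ge1$, depending only on the partitioned matrices $A,C,Q,R$, such that $\|M\|\le\varrho$ and the following holds. Put $|\zeta|_\ell^2=\sum_m\gamma^{2|m-\ell|}\|\zeta(m)\|^2$. If $\zeta=\Pi_k(M\zeta+M'\tilde\zeta)+f$ and $\zeta'=\Pi_k(M\zeta'+M'\tilde\zeta')$, then for every cell $\ell$,*
$$|\zeta-\zeta'|_\ell\le\kappa\big(|\tilde\zeta-\tilde\zeta'|_\ell+|f|_\ell\big).\tag{8}$$

**Proof.** Write $J=u^{\mathrm T}Hu-2u^{\mathrm T}B\tilde\zeta+\text{const}$. By detectability, there is $K$ such that $A_d-KS_d^{1/2}$ is Schur stable. The identity
$$u(m)=(A_d-KS_d^{1/2})u(m+1)+\big(u(m)-A_du(m+1)\big)+KS_d^{1/2}u(m+1)$$
is a stable recursion started at $u(N)$. The squared norms of its initial value and of its inputs are controlled by $u^{\mathrm T}Hu$. Hence $\mu I\preceq H\preceq\bar\mu I$, with $0<\mu<\bar\mu$ independent of $N$.

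The minimizer is the fixed point of the projected step $u-(Hu-B\tilde\zeta)/\bar\mu$. Appending (5) gives (7), with $M=\mathrm{diag}\{I-H/\bar\mu,0\}$ and $\varrho=1-\mu/\bar\mu$. The row structure can be read from (4) and (5).

Conjugation by $\mathrm{diag}\{\gamma^{|m-\ell|}\}$ multiplies the off-diagonal blocks by $\gamma^{\pm1}$. The norm of $M$ induced by $|\cdot|_\ell$ is therefore at most $\varrho+2(\gamma^{-1}-1)$, which is less than 1 for $\gamma$ close to 1. The induced norm of $M'$ is bounded uniformly in $N$ and $\ell$. Since $\Pi_k$ is nonexpansive in $|\cdot|_\ell$, subtracting the two equations gives (8). $\square$

With $\beta=(2/(1-\gamma^2))^{1/2}$, we have $\|\zeta(\ell)\|\le|\zeta|_\ell\le\beta\|\zeta\|_\infty$. Comparison with the zero solution yields
$$\|\zeta_t\|_\infty\le\beta\kappa^t\|\zeta_0\|_\infty.\tag{9}$$

**Theorem 1.** *Under Assumption 1, there is $c>0$, depending only on the partitioned matrices $A,C,Q,R$, such that*
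$$N_0\ge c\,\tau_{N_0}\quad\Longrightarrow\quad\tau_N\le3\tau_{N_0}\ \text{ for all }N\ge N_0 .$$
*Consequently, either $\tau_N$ is bounded for all sufficiently large $N$, or $\tau_N>N/c$ for every $N$.*

**Proof.** Let $\zeta_t$ be a solution with window $N\ge N_0$ and $\|\zeta_0\|_\infty\le1$. Fix a cell $\ell$. Let $o$ be the element of $\{0,\dots,N-N_0\}$ closest to $\ell-\lfloor N_0/2\rfloor$, and put
$$\ell'=\ell-o,\qquad \zeta^\circ_t(m)=\zeta_t(m+o),\quad m=0,\dots,N_0+1 .$$

Up to a defect $f_t$, the segment $\zeta_t^\circ$ satisfies (7) for window $N_0$ and the plant trajectory delayed by $o$. The defect can be nonzero only in cell 0 when $o>0$, and in cells $N_0,N_0+1$ when $o<N-N_0$. By the choice of $o$, each such cell is at distance at least $\lfloor N_0/2\rfloor$ from $\ell'$. Thus (9) gives
$$|f_t|_{\ell'}\le c_1\kappa^t\gamma^{N_0/2},$$
where $c_1$ depends only on the matrices.

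Let $\zeta'_t$ be the exact solution for window $N_0$ and the delayed trajectory, with $\zeta'_0=\zeta^\circ_0$. Iterating (8) gives
$$\|\zeta_t(\ell)-\zeta'_t(\ell')\|\le c_1t\kappa^{t+1}\gamma^{N_0/2}.$$
Choose $c$ so that the right side is at most $1/4$ whenever $t\ge1$ and $N_0\ge ct$. For $t=\tau_{N_0}$, we obtain $\|\zeta_t(\ell)\|\le3/4$ for every $\ell$. Since $(3/4)^3<1/2$, the claim follows. $\square$

## 4 Realization of window programs by two estimators

A *tape* is a vector $b=(b(1),\dots,b(N))\in\mathbb R^N$. Define the shift
$$Ub=(0,b(1),\dots,b(N-1)).$$
Then $E_1=I-UU^{\mathrm T}$ and $E_N=I-U^{\mathrm T}U$ retain only the first and the last entry, respectively.

A *window program* is a recursion $X^+=\mathcal F(X)$ on finitely many tapes. Here $\mathcal F$ is one expression, independent of $N$, built from rational linear combinations, $U$, $U^{\mathrm T}$ and $(\cdot)_+$. The program is *linear* if $(\cdot)_+$ does not occur.

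A plant with its weights is *elementary* if it has the following properties:

- It has two subsystems and rational data, and $A^7=0$.
- $C=Q=I$ and $R=\epsilon^{-1}I$ for some $\epsilon>0$.
- Its only constraints, if any, are nonnegativity of states whose rows of $A$ vanish.
- It satisfies Assumption 1.

Thus every state is measured, and every noise-free trajectory vanishes after seven steps.

### 4.1 Construction of the plant

Subsystem 1 consists of *gates*, each with two scalar states $p,q$. Subsystem 2 consists of scalar *wires* and *sinks*. Each gate reads one wire $b$, as follows.

| Gate | $p^+$ | $q^+$ | Prescribed block of $S$ | Output |
|---|---|---|---|---|
| copy, $s\in\{2,3\}$ | $0$ | $b$ | $\begin{pmatrix}s&-1\\-1&s\end{pmatrix}$ | $p$ |
| rectifier, with constraint $p\ge0$ | $0$ | $b$ | $\begin{pmatrix}2&-1\\-1&2\end{pmatrix}$ | $p$ |
| forward | $0$ | $p+b$ | $I_2$ | $p$ |
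| backward, $s\in\{2,3\}$ | $b$ | $p$ | $\mathrm{diag}\{s,1\}$ | $q$ |

The next value of each wire is a linear combination of gate outputs, with coefficient matrix $W$. Let $A^0$ be the resulting transition matrix on gates and wires. Let $S^0\succ0$ be block diagonal, with the blocks in the table and with the entry 1 for each wire.

The sinks serve to give $S$ this prescribed value. Suppose that $W$ and $\epsilon$ are rational and that
$$S^0/\epsilon-(A^0)^{\mathrm T}A^0\succ0.\tag{10}$$
By rational congruence to a diagonal matrix and the four-square theorem, this matrix equals $L^{\mathrm T}L$ for a rational rectangular matrix $L$. Listing the sinks last, set
$$A=\begin{pmatrix}A^0&0\\L&0\end{pmatrix},\qquad C=Q=I,\qquad R=\epsilon^{-1}I.$$
Then $S=\epsilon A^{\mathrm T}A=\mathrm{diag}\{S^0,0\}$. In particular, $S_r=0$.

### 4.2 Operations performed by the local estimators

The tape of a state consists of its errors at ages $1,\dots,N$. A *stage* passes a tape from a wire through gates to another wire, and takes two sampling periods.

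Let $\mathcal D$ be the set of functions in $\mathbb Q(\epsilon)$ that vanish at $\epsilon=0$. Put $D_\delta=I+\delta E_N$.

**Lemma 2.** *Up to nonzero rational factors independent of $N$ and $\epsilon$, single stages realize the maps*
$$D_{\delta_2}b,\qquad D_{\delta_3}b,\qquad D_{\delta_2}b_+,\qquad D_{\delta_4}Ub,\qquad U^{\mathrm T}D_{\delta_5}b.$$
*The last formula is valid when the gates act at an instant $k\ge2$. The functions $\delta_j\in\mathcal D$ do not depend on $N$ or on the wiring, and $\delta_2'(0)\ne\delta_3'(0)$.*

**Proof.** By uniqueness, the solution of (3) is block diagonal over the gates. It gives $P=I$ on copy gates and rectifiers, and $P=\mathrm{diag}\{1,2\}$ on forward and backward gates. On subsystem 2, only the sink rows of $A_d$ can be nonzero. Hence $P$ and $\breve P$ equal $I$ on the wires and have no blocks coupling wires to sinks.

Put $\epsilon_m=\epsilon[m=N]$. We now split (4) into independent problems, for $1\le m\le N$.

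*Wires.* A sink of age less than $N$ occurs only in its own process residual, which therefore vanishes at the optimum. Sinks of age $N$ are decoupled from the wires. Let $g(m)$ be the combination of previous gate outputs read by a wire. The wire minimizes $(b(m)-g(m))^2+(1+\epsilon_m)b(m)^2$, so
$$b(m)=g(m)/(2+\epsilon_m).\tag{11}$$
In the remaining cases, $b$ denotes the previous error of the input wire.

*Copy gates and rectifiers.* At age $m$, the cost is
$$p^2+(q-b(m))^2+(s+\epsilon_m)(p^2+q^2)-2pq .$$
Its minimizer has
$$p(m)=\frac{b(m)}{(1+s+\epsilon_m)^2-1}.$$
For a rectifier, the true value of $p$ is zero throughout every window with $k\ge1$. The error constraint is thus $p\ge0$. Eliminating $q$ leaves a strictly convex quadratic in $p$, so the constraint replaces $b$ by $b_+$. Together with (11), this gives
$$1+\delta_s=\frac{2}{2+\epsilon}\cdot\frac{(1+s)^2-1}{(1+s+\epsilon)^2-1},\qquad \delta_2'(0)=-\frac54,\qquad \delta_3'(0)=-\frac{31}{30}.$$

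*Forward gates.* The pair $(p,q)=(p(m),q(m-1))$ minimizes
$$(2+\epsilon_m)p^2+(q-p-b(m-1))^2+[m\ge2]q^2 .$$
Thus $p(1)=0$, and $p(m)=-b(m-1)/(5+2\epsilon_m)$ for $m\ge2$. With (11), this is the fourth map.

*Backward gates.* The same pair minimizes
$$(p-b(m))^2+(s+\epsilon_m)p^2+(q-p)^2+[m\ge2]q^2 .$$
Therefore
$$q(0)=\frac{b(1)}{1+s+\epsilon_1},\qquad q(m-1)=\frac{b(m)}{3+2s+2\epsilon_m}\quad(m\ge2).\tag{12}$$
The remaining entry $q(N)$ minimizes $\frac12(q-\tilde z_p)^2+(1+\epsilon)q^2$, so $q(N)=\tilde z_p/(3+2\epsilon)$.

Feed two backward gates, with $s=2$ and $s=3$, from the same wire. By (5), they have the same $\tilde z_p$ for $k\ge2$. Subtracting their outputs cancels $q(N)$ and gives the fifth map. $\square$

**Proposition 1.** *From any window program, one can compute an elementary plant and integers $\Delta,\nu\ge1$ such that the following hold for every $N$.*

1. *The tapes $X_k$ of certain wires satisfy $X_{k+\Delta}=\mathcal F(X_k)$ for $k\ge0$.*
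2. *For $k\ge\nu$, the state $\zeta_k$ is a fixed function of $X_{k-\nu},\dots,X_k$, bounded by a multiple of their norm.*

*Hence $N\in\mathcal N$ if and only if the program is globally exponentially stable on tapes of length $N$. For a linear program, the plant is unconstrained and the function in item 2 is linear.*

**Proof.** For $\delta\in\mathcal D$, we have
$$D_\delta=(1-t)D_{\delta_2}+tD_{\delta_3},\qquad t=\frac{\delta-\delta_2}{\delta_3-\delta_2}.$$
The coefficient $t$ stays bounded as $\epsilon\to0$, because $\delta_2'(0)\ne\delta_3'(0)$. Also, $D_\delta^{-1}=D_{-\delta/(1+\delta)}$. One stage of copy gates can therefore cancel any of the factors $D_{\delta_j}$ in Lemma 2. Place this stage before a backward stage, and after a stage of any other type. Each of $I$, $(\cdot)_+$, $U$ and $U^{\mathrm T}$ is then realized exactly in two stages.

After inserting identities, write $\mathcal F$ as a composition of layers. Each layer applies these four operations to its inputs and outputs linear combinations of the results. Realize each layer in two stages, and identify the output wires of the last layer with the input wires of the first. The matrix $W$ is independent of $N$ and bounded as $\epsilon\to0$. Hence (10) holds for a small rational $\epsilon$, which can be found by search. Item 1 follows, with $\Delta$ equal to four times the number of layers.

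Consider the directed graph of $A$. The output of a gate that is not backward has no incoming edge, and its state $q$ feeds only sinks. A backward gate reads a wire fed only by copy gates. The longest possible path is therefore
$$p\to\text{wire}\to p\to q\to\text{wire}\to q\to\text{sink}.$$
So $A^7=A_r^7=0$ and $A_d$ is nilpotent, which gives detectability. The constrained states have zero rows in $A$, which gives $A\mathbb X\subseteq\mathbb X$.

For item 2, the formulas in the proof of Lemma 2 express all gate and wire tapes through finitely many preceding values of $X$. The matrix $\check P\breve P^{-1}$ is diagonal on forward gates, backward gates and subsystem 2, while $A_d$ vanishes on the other gates. Hence $(A_d\check P\breve P^{-1})^2=0$, and (5) has finite memory. The errors of age zero satisfy
$$u_k(0)=A_du_k(1)+A_ru_{k-1}(0),$$
since this choice is feasible and makes their only residual vanish. This recursion also has finite memory. Finally, the sinks are linear functions of the other variables and feed nothing back. None of these memory lengths depends on $N$. $\square$

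The next lemma turns the window length into a parameter of a system of fixed dimension.

**Lemma 3.** *Let $\Lambda\in\mathbb Q^{d\times d}$, and let $F:\mathbb R^d\to\mathbb R^d$ be built from rational linear maps and positive parts. One can compute an elementary plant for which $N\in\mathcal N$ if and only if*
$$\eta^+=\Lambda^NF(\eta)\tag{13}$$
*is globally exponentially stable. The plant is unconstrained if no positive part is used.*

**Proof.** Let $X,Y,Z$ each consist of $d$ tapes. With $\Lambda$ and $F$ acting separately at each age, consider the program
$$X^+=\Lambda\big(UX+F(E_1(Y+Z))\big),\qquad Y^+=U^{\mathrm T}Y+E_NX,\qquad Z^+=0 .$$
Note that $F(0)=0$. A value travels along $X$ for $N$ iterations and is multiplied by $\Lambda$ at each of them. It then returns along $Y$ in $N$ iterations. Counting iterations by $t$, we get
$$Y_{t+2N}(1)=\Lambda^NF\big(Y_t(1)+Z_t(1)\big),$$
where $Z_t=0$ for $t\ge1$. For $t\ge2N$, every entry is bounded by a multiple of the preceding $2N$ values of $Y(1)+Z(1)$. The program is thus exponentially stable exactly when (13) is. Apply Proposition 1. $\square$

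**Remark 1.** The tapes $Z$ allow a single sample of measurement noise to start any orbit of (13). Begin with zero state and zero error. Since $L$ has full column rank, we can choose $v_{j+1}$ on the sink sensors so that $A^{\mathrm T}v_{j+1}$ is any vector supported on the $Z$ wires. Apart from the sinks, this forces only $Z(m)$ at instant $j+m$, and $E_1$ removes all but $m=1$. The backward gates that implement $E_1$ display the resulting orbit at age zero, by (12). A nonconvergent orbit is therefore visible in the current error $\hat x_{k|k}-x_k$.

**Remark 2.** The linear growth in Theorem 1 is attained. The program $X^+=UX$ vanishes after $N$ iterations, so its plant has $\tau_N=O(N)$. A unit entry survives $N-1$ iterations, so $\tau_N$ cannot remain bounded.

## 5 Sets of stabilizing window lengths

### 5.1 Unconstrained systems

**Theorem 2.** *Each of the following sets equals $\mathcal N$ for some unconstrained elementary plant.*

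1. *Any finite or cofinite set $\mathcal S$ of positive integers. The plant can be chosen so that $\tau_N$ is bounded on $\mathcal S$. Moreover, $\mathcal N=\mathcal S$ persists under all sufficiently small perturbations of $A$ and of the block diagonal matrices $C,Q,R$.*
2. *Any set $\{N\ge1:a_N>0\}$, where $a_N=\alpha^{\mathrm T}\Lambda_0^N\omega$ with rational $\alpha,\Lambda_0,\omega$.*

**Proof.** For item 1, write $\chi(N)=[N\notin\mathcal S]$ as a finite integer combination of the functions $[N>j]$, $j\ge0$. Since
$$(U^{\mathrm T})^jU^jE_1=[N>j]E_1,$$
the recursion $X^+=2\chi(N)E_1X$ is a linear window program. Its plant has $\mathcal N=\mathcal S$.

Let $T_N=(I-M)^{-1}M'$ be the error transition matrix. By Proposition 1, it is annihilated by
$$\pi(\lambda)=\lambda^{\nu+\Delta}\big(\lambda^\Delta-2\chi(N)\big).$$
In particular, $\tau_N\le\nu+\Delta$ on $\mathcal S$.

By Lemma 1, $\|T_N\|$ is bounded independently of $N$. On the unit circle, $|\pi(\lambda)|\ge1$. Factoring $\lambda I-T_N$ out of $\pi(\lambda)I-\pi(T_N)$ therefore gives
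$$\|(\lambda I-T_N)^{-1}\|\le c_2\qquad(|\lambda|=1),$$
with $c_2$ independent of $N$.

Detectability persists under small perturbations. The matrices $M$ and $M'$ are tridiagonal with finitely many distinct blocks, each continuous in the data, and $\|M\|\le\varrho<1$. A sufficiently small perturbation thus changes every $T_N$ by less than $1/c_2$. No eigenvalue meets the unit circle along the segment from $T_N$ to its perturbed value. Hence $\mathcal N$ is unchanged.

For item 2, multiply $\Lambda_0$ by a small positive rational number. This preserves the signs of $a_N$ and makes $|a_N|<1$ for all $N\ge1$. Apply Lemma 3 with
$$\Lambda=\mathrm{diag}\{1,\Lambda_0\},\qquad F(\eta_0,\eta_1)=(\eta_0-\alpha^{\mathrm T}\eta_1)\,(1,\omega).$$
The map $\Lambda^NF$ has rank one and trace $1-a_N$. It is Schur stable exactly when $a_N>0$. $\square$

Item 2 includes the even integers. It also includes $\{N:\cos N\varphi>0\}$ with $\cos\varphi=3/5$, which is not eventually periodic.

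By Theorem 1, if $\tau_N$ is bounded on an infinite set, then $\mathcal N$ is cofinite. Together with item 1, this proves the following.

**Corollary 1.** *Under Assumption 1, the sets $\mathcal N$ that can occur with $\tau_N$ bounded on $\mathcal N$ are exactly the finite and the cofinite sets, with or without constraints.*

### 5.2 Constrained systems

Stability concerns all initial errors. We therefore need a machine whose termination can be controlled from every configuration, including those that no proper computation reaches.

Fix a recursively enumerable set $\mathcal S$. There is a machine $\mathcal C$ with finitely many counters that halts exactly when $N\in\mathcal S$, if started with $N$ in its first counter and zero in the others [14]. Each step changes each counter by at most one. We represent a counter by the tokens above the topmost symbol $\#$ of a work stack.

We define a larger machine $\mathcal M_N$. It has a finite control, these work stacks, and a two-sided infinite strip of blank or marked cells with one head. All stacks are infinite and may have arbitrary contents.

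The machine also has a real timer $r\in[\theta,1]$, where $\theta=2^{-N}$. The instruction "repeat $N$ times" sets $r=\theta$. Then, while $r\le1/2$, it doubles $r$ and executes its body, and it exits when $r=1$. The machine stops whenever $1/2<r<1$. Such a loop has exactly $N$ rounds when entered at its beginning, and it terminates from every timer value. The machine depends on $N$ only through $\theta$.

The control executes the following procedure, in which $e=\pm1$ is a direction.

**Algorithm 1.** Sweep$(e)$

1. Mark the current cell with the caller's line number (2 or 3) and the current control state of $\mathcal C$. Push $\#$ on each work stack. Repeat $N$ times: push a token on the first stack. Reset the control state of $\mathcal C$.
2. While the next cell in direction $e$ is blank: move onto it, execute one step of $\mathcal C$, and call Sweep$(-e)$. Stop the whole machine if $\mathcal C$ halts.
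3. While the current cell is blank: call Sweep$(-e)$, move one cell in direction $-e$, and pop each work stack whose top is a token.
4. Repeat $N$ times: pop the first stack if its top is a token. Then pop each work stack once. Read and erase the mark, restore the saved state of $\mathcal C$, and resume with direction $-e$ just after the call in the saved line. If there is no mark, stop.

Return addresses are stored in the marks, so the control is finite.

**Lemma 4.** *The machine $\mathcal M_N$ has an infinite run from some configuration if and only if $N\notin\mathcal S$.*

**Proof.** Consider a call made on a blank cell. Say that it *faces* $\ell$ blanks if exactly $\ell$ consecutive blank cells follow the head in its direction.

We claim that, for finite $\ell$, the call either stops the machine because $\mathcal C$ halts on input $N$, or simulates $\ell$ steps of $\mathcal C$ on input $N$ and returns. In the second case it restores the strip, the head, the work stacks and the state of $\mathcal C$.

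This follows by induction on $\ell$. Each nested call is directed toward the caller's mark and faces fewer than $\ell$ blanks. After line 2, the first counter is at most $N+\ell$ and the others are at most $\ell$. Lines 3 and 4 therefore remove exactly what the call added.

It follows that a call facing infinitely many blanks simulates $\mathcal C$ for as long as $\mathcal C$ runs. If $N\notin\mathcal S$, a call on a blank strip gives an infinite run.

Now suppose that $\mathcal C$ halts on $N$ after $t_*\ge1$ steps, and that an infinite run exists. Discard the finitely many steps before its first loop test in line 2 or 3. Every later call is made on a blank cell. By the claim, each such call faces fewer than $t_*$ blanks and returns with everything restored. Contract these completed calls to single steps. The remaining run is infinite and never writes a mark.

In this run, line 2 cannot make $t_*+1$ consecutive moves, since the next call would face at least $t_*$ blanks. Line 3 also terminates, since its calls show that a mark lies within distance $t_*$. Hence line 4 is completed infinitely often, with alternating directions.

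Consider the interval $\mathcal I$ of cells visited since the first of these completions. The head enters a marked cell only in line 3, and then erases the mark without moving further. So after each later completion, $\mathcal I$ is entirely blank and has grown by at least the erased cell.

If the completed procedure had direction $e$, that cell is the endpoint of $\mathcal I$ in direction $-e$. The resumed procedure has direction $-e$, so its line 3 crosses $\mathcal I$ in direction $e$. In doing so, it makes a call that faces at least $|\mathcal I|-2$ blanks. This is impossible once $|\mathcal I|\ge t_*+2$. $\square$

**Lemma 5.** *From $\mathcal C$, one can compute $F$ and $\Lambda$ as in Lemma 3 such that (13) is globally exponentially stable if and only if $N\in\mathcal S$.*

**Proof.** Store the strip in two further stacks, with the scanned cell in the control. Encode a stack $s_0s_1\ldots$ over $\{0,\dots,b-1\}$ by
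$$\sum_{j\ge0}2s_j(2b)^{-j-1}.$$
The top symbol $s$ corresponds to the interval $[2s,2s+1]/(2b)$. These intervals are disjoint, and pushing and popping are rational affine maps. Encode the control states by distinct rational numbers in $[0,1]$. Together with the timer, a configuration becomes a point $\xi$ of a unit cube.

A case of the transition rule specifies a control state, an interval for each stack, and one of the conditions $0\le\theta\le r\le1/2$ and $0\le\theta\le r=1$. The cases in which the machine does not stop form finitely many disjoint compact rational polytopes $K_a$ in the variables $(\xi,\theta)$. On $K_a$, the next configuration is a rational affine function $g_a(\xi,\theta)$ with values in the cube. None of these objects depends on $N$.

For $\theta=2^{-N}$, an infinite run gives an orbit that stays in $\bigcup_aK_a$. The converse also holds. Decode each real stack value by repeated popping, and extend the word arbitrarily if the decoding ends outside the symbol intervals. An orbit that stays in the polytopes never exposes such an end, so it follows an infinite run.

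We now pass to homogeneous coordinates $\eta=h\,(1,\xi,\theta)$ and extend each $g_a$ linearly. Write the cone over $K_a$ as $\{\eta:\Gamma_a\eta\le0\}$, with $\Gamma_a$ rational, and put
$$\phi_a(\eta)=\mathbf 1^{\mathrm T}(\Gamma_a\eta)_+ .$$
By compactness and disjointness, there is an integer $\lambda>0$ such that $g_a\le\lambda\phi_a\mathbf 1$ on the cone over every other polytope. For arbitrary $\eta$ with first coordinate $h$, define
$$h'=\big(h-\min_a\phi_a(\eta)\big)_+,\qquad \xi'=\min\Big\{h'\mathbf 1,\ \sum_a\big(g_a(\eta)-\lambda\phi_a(\eta)\mathbf 1\big)_+\Big\},$$
$$F(\eta)=(h',\xi',h'),\qquad \Lambda=\mathrm{diag}\{1,I,\tfrac12\}.$$
Since $\min\{s,t\}=s-(s-t)_+$, the map $F$ has the required form. It is continuous and positively homogeneous.

After one step, every orbit of (13) has the form $h\,(1,\xi,2^{-N})$, with $h\ge0$ and $\xi$ in the cube. Suppose that $h>0$. If $(\xi,2^{-N})\in K_a$, then $h$ is preserved and $\xi$ moves to $g_a(\xi,2^{-N})$. If the point lies in no polytope, then $h$ strictly decreases.

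If $N\notin\mathcal S$, Lemma 4 gives an orbit with constant $h>0$, so (13) is not exponentially stable.

If $N\in\mathcal S$, start with $h_0=1$. The compact sets $\{\xi:h_t=1\}$ are nested, and their intersection is empty by Lemma 4. Hence $\max_\xi h_t<1$ for some $t$. Homogeneity then gives global exponential stability. $\square$

**Theorem 3.** *For a set $\mathcal S$ of positive integers, the following are equivalent.*

1. *$\mathcal S=\mathcal N$ for some plant satisfying Assumption 1, with rational matrices, rational weights and rational polyhedral constraints.*
2. *$\mathcal S=\mathcal N$ for some elementary plant.*
3. *$\mathcal S$ is recursively enumerable.*

*The plant in item 2 can be computed from a machine that halts exactly on $\mathcal S$.*

**Proof.** Lemmas 3 and 5 show effectively that item 3 implies item 2. Item 2 implies item 1 by definition.

Assume item 1. For fixed $N$ and $t$, the assertion that (6) holds for all $\zeta_0$ and all $x_{-N}\in\mathbb X$ is a first-order sentence over the real field with rational coefficients. Indeed, both the positive definite solution of (3) and the minimizer of (4) are definable in this language. Such sentences are decidable by Tarski's theorem [15]. Testing $t=1,2,\ldots$ in turn gives an algorithm that halts exactly on $\mathcal N$. $\square$

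**Corollary 2.** *There is an elementary plant whose estimator is exponentially stable exactly for prime $N$. There is another for which no algorithm decides, given $N$, whether $N\in\mathcal N$. For elementary plants with constraints, each of the following properties is undecidable: some window is stabilizing; every window is stabilizing; every sufficiently long window is stabilizing.*

**Proof.** Apply Theorem 3 to the primes and to the halting set. The last assertion follows from the effective construction and Rice's theorem [16], by which every nontrivial property of recursively enumerable sets is undecidable from their machines. $\square$

## 6 Application to a network of mixing tanks

### 6.1 Process description

The plants above were built for the purpose, but longer windows can also destabilize the estimator of a simple process. Consider 65 tanks, each a scalar subsystem. In each period, a tank retains $1/10$ of its solute, passes $1/80$ to each other tank, and discharges the rest. Thus
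$$A_{ii}=0.1,\qquad A_{il}=1/80\ \ (l\ne i),\qquad C=Q=I,\qquad R=0.01I .$$
There are no constraints. The matrix $A$ is symmetric with positive entries and spectral radius $0.9$. We have $G=100I$ and $S_d=2I$. The nonnegative matrices $A_r$ and $S_r$ have row sums $0.8$ and $79$.

### 6.2 Stabilizing window lengths

**Proposition 2.** *For this process, $\mathcal N=\{1\}$. For every $N\ge2$, the current estimation error grows exponentially from some initial error.*

**Proof.** The weights in (3) are multiples of the identity, with $P\ge1$, $\check P\le1/2$ and $\check P/\breve P\le1$.

For $N=1$, minimizing (4) gives
$$(P^{-1}+102)u(1)=P^{-1}\big(0.1\tilde z+A_r\tilde u(1)\big)-S_r\tilde u(0),\qquad u(0)=0.1u(1)+A_r\tilde u(0).$$
Suppose that the entries of $\tilde u(0)$, $\tilde u(1)$ and $\tilde z/6$ have modulus at most 1. Then the entries of $u(1)$, $u(0)$ and $z$ are bounded by $80.4/102$, $0.88$ and $5.35$, respectively. The error map therefore contracts this weighted maximum norm by the factor $0.9$.

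For $N\ge2$, we seek a solution whose cells are multiples of $\mathbf 1$ and for which $\tilde\zeta=-\sigma\zeta$, with $0<\sigma<1$. Equation (5) expresses $z$ as a multiple of $u(N)$. The factor is continuous on $0\le\sigma\le1$, since its denominator is $1+0.1\sigma\check P/\breve P$.

The stationarity conditions for (4) become $\Theta(\sigma)u=0$, with $\Theta(\sigma)$ tridiagonal. Its superdiagonal entries are $-0.1$ and its subdiagonal entries are $-0.1-79.08\sigma$. Its first two diagonal entries are $1+0.8\sigma$ and $3.01+0.8\sigma$.

Opposite off-diagonal entries have a positive product. Hence $\Theta(\sigma)$ is diagonally similar to a symmetric matrix that depends continuously on $\sigma$. At $\sigma=0$, this matrix is positive definite, being a restriction of $H$. At $\sigma=1$, its leading $2\times2$ minor is
$$1.8\times3.81-0.1\times79.18=-1.06<0 .$$
So $\Theta(\sigma)$ is singular for some $\sigma\in(0,1)$, and the error map has the eigenvalue $-1/\sigma<-1$. The null vector has $u(0)\ne0$, because the superdiagonal entries are nonzero. $\square$

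**Remark 3.** The arrival cost enters this instability argument only through the last diagonal entry of $\Theta$. The conclusion for $N\ge2$ therefore remains true when $P$ is replaced by any positive multiple of the identity.

## 7 Concluding Remarks

We determined the possible sets of stabilizing window lengths for the DMHE scheme of [4] on linear plants satisfying Assumption 1, with steady-state weights, rational data and polyhedral constraints. They are exactly the recursively enumerable sets. If a common bound on the halving time is required, exactly the finite and cofinite sets remain, and all of these occur robustly without constraints. Stability at one window length thus gives no guarantee at another, whereas a halving time that is short relative to the window certifies every longer window.

The constructed plants are strongly coupled, and their dimension depends on the set being realized. Our results therefore do not exclude simple window selection rules for weakly coupled processes. For unconstrained plants with no bound on the halving time, Theorem 2 provides a large family of sets, but we have not characterized all of them.
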